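# A Note on the Number of Good Row Subsets of a Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Hoog and Mattheij showed that a real $m\times n$ matrix of rank $n$ has $k$ rows whose Gram determinant is at least the average, and $k$ rows that represent the others with coefficients of small Frobenius norm. We ask how many such subsets there must be. If $n\ge2$ and $(m-n+1)/(k-n+1)$ exceeds an absolute constant, the minimum is exactly $\binom{m-n}{k-n}$ for each of the two bounds. For the determinant, the same holds whenever $n\le k\le(1-\varepsilon)m$ and $n$ is large in terms of $\varepsilon$. The case $n=1$ of the question is the Manickam–Miklós–Singhi problem.

## 1. Introduction

In [10], de Hoog and Mattheij split the rows of a matrix $\mathbf X\in\mathbf R^{m\times n}$ of rank $n$ into a retained block $\mathbf A\in\mathbf R^{k\times n}$ and a discarded block $\mathbf B$. We take $n\le k<m$ throughout. One of their greedy algorithms finds a splitting with

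$$\det(\mathbf A^T\mathbf A)\ge\pi\det(\mathbf X^T\mathbf X),\qquad \pi:=\binom kn\Big/\binom mn, \tag{1}$$

and another finds a splitting for which $\mathbf Y=\mathbf B(\mathbf A^T\mathbf A)^{-1/2}$ satisfies

$$\|\mathbf Y\|_F^2\le n(\rho-1),\qquad \rho:=\frac{m-n+1}{k-n+1}. \tag{2}$$

Our question is how many of the $\binom mk$ splittings must satisfy (1), and how many must satisfy (2).

In regression, where the rows are candidate measurements, (1) limits the volume of the confidence ellipsoid and (2) limits the total prediction variance at the unobserved points. The question thus asks for the worst-case probability that a uniformly random design meets the greedy guarantee. If $\mathbf X$ has only $n$ nonzero rows, each bound holds precisely when all of them are retained. No more than $\binom{m-n}{k-n}$ subsets can therefore be guaranteed.

For $n=1$, both bounds say that $k$ of the numbers $x_i^2$ have at least their share of the total. The Manickam–Miklós–Singhi conjecture [14] asserts that this happens for at least $\binom{m-1}{k-1}$ subsets when $m\ge4k$. Pokrovskiy [16] proved it for $m\ge10^{46}k$. Full proofs have recently been given in [5, 18, 19], and [12] extends the range to $3m>10k$. The assertion is false for $m=3k+1$, $k\ge3$ (see [16]).

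For $n\ge2$, work on subset selection has concentrated on finding or sampling one good subset; see [1] and the recent account [11]. Markov's inequality for volume sampling gives $(1-1/t)\binom{m-n}{k-n}$ subsets if $\pi$ is replaced by $\pi/t$, or $\rho$ by $t\rho$, but gives nothing at $t=1$. If a Steiner system $S(n,k,m)$ exists, the exact count for (1) follows by averaging the Cauchy–Binet formula over its permuted copies, in the manner of Bier and Delsarte [3]. For $k>n\ge2$, however, such a system requires $\rho$ to be an integer and, by Fisher's inequality, $\rho\ge k-n+2$.

In section 2 we show that, for $n\ge2$, the minimum is $\binom{m-n}{k-n}$ for each bound once $\rho$ exceeds a constant independent of $m$, $n$ and $k$. For (1), any fixed ratio $k/m<1$ suffices when $n$ is large. In both results the extremal families of subsets are determined. The proofs do not use the case $n=1$. In section 3 we compare with that case and examine the hypotheses.

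## 2. Results

Neither bound changes when $\mathbf X$ is multiplied on the right by a nonsingular matrix, so we assume $\mathbf X^T\mathbf X=\mathbf I$. Let $\mathbf x_i^T$ be the rows and put $\mathbf M_S=\sum_{i\in S}\mathbf x_i\mathbf x_i^T$. For the set $S$ of retained rows, (1) and (2) become

$$\det\mathbf M_S\ge\pi\qquad\text{and}\qquad \operatorname{Trace}\mathbf M_S^{-1}\le n\rho. \tag{3}$$

We call these the *determinant case* and the *Frobenius case*. A *core* is a set of only $n$ rows that already satisfies the relevant inequality in (3). All $\binom{m-n}{k-n}$ sets of size $k$ containing a core satisfy it too.

Write $(a)_j=a(a-1)\cdots(a-j+1)$ and

$$d=k-n,\quad r=m-n,\quad s=m-k,\quad p=\frac km,\quad q=\frac dr,\quad y=\frac{nr}m.$$

Then

$$\binom rd=\pi\binom mk,\quad \pi\le p^n,\quad q\le\frac1\rho\le p=q+(1-q)\frac nm,\quad \tfrac12\min(n,r)\le y\le n.$$

In the four lemmas below we assume $n\ge2$ and $s\ge\max(3,\varepsilon r)$, where $0<\varepsilon<1$. Thus $1-q\ge\varepsilon$. The positive constants $c,C$ depend only on $\varepsilon$ and may change from line to line.

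The projection $\mathbf H=\mathbf X\mathbf X^T$ has diagonal entries $h_i=\|\mathbf x_i\|_2^2$, with mean $\bar h=n/m$ and maximum $h_{\max}$. Define

$$V=\sum_i h_i(1-h_i),\qquad \omega=\sum_i(h_i-\bar h)^2,\qquad\text{so that}\quad V+\omega=y.$$

Let $T$ be a random $n$-set, drawn with probability $\det\mathbf M_T$. With subscripts on $\mathbf H$ and $\mathbf I-\mathbf H$ denoting principal submatrices, we have (see [13])

$$\Pr(J\subseteq T)=\det\mathbf H_J,\qquad \Pr(J\cap T=\emptyset)=\det(\mathbf I-\mathbf H)_J. \tag{4}$$

We use three distributions on $k$-sets $S$.

- $\mu$ is uniform. Expectations $\mathbb E$ and norms $\|\cdot\|_{L^t}$ refer to uniform distributions unless stated otherwise.
- $\nu$ is obtained by adding $d$ uniformly chosen further indices to $T$. This is the two-stage form of volume sampling [4].
- $\nu'$ is obtained by removing a uniformly chosen element of $T$, and then adding $d+1$ indices chosen uniformly from the $r+1$ now available.

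By the Cauchy–Binet formula, the densities of $\nu$ and $\nu'$ with respect to $\mu$ are

$$Z=\frac{\det\mathbf M_S}{\pi},\qquad Z'=\frac{\operatorname{Trace}\operatorname{adj}\mathbf M_S}{n\rho\pi}.$$

In the determinant case put $\tilde\nu=\mu$ and $\Phi=Z-1$. In the Frobenius case put $\tilde\nu=\nu'$ and $\Phi=Z-Z'$. In either case $\mathbb E\Phi=0$, and every $S$ with $\Phi(S)>0$ satisfies the bound in question. Set

$$N=\frac{\mu(\Phi>0)}\pi=\frac{|\{S:\Phi(S)>0\}|}{\binom rd},\qquad \tau=\tfrac12\mathbb E|\Phi|.$$

Here $\tau$ is the total variation distance between $\nu$ and $\tilde\nu$. Our aim is to bound $N$ from below when there is no core.

The constructions give $\nu(i\in S)=\beta_i:=q+(1-q)h_i$ and $\nu'(i\notin S)=\frac s{r+1}(1-h_i+h_i/n)$. Hence

$$\nu(i\in S)-\tilde\nu(i\in S)=\kappa(h_i-\bar h), \tag{5}$$

where $\kappa=1-q$ in the determinant case and $\kappa=(1-1/\rho)/y$ in the Frobenius case.

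**Lemma 1.** Let $\mathbf W=\sum_i\beta_i\mathbf x_i\mathbf x_i^T$. Then

$$N\ge\frac{\tau^2}{\det\mathbf W}\ge\tau^2e^{\varepsilon V}. \tag{6}$$

If $\rho\ge2$ and $2p\le h_{\max}\le1/8$, then also $N\ge1/(1024h_{\max})$.

**Proof:** Let $\mathcal A$ be an event with $\nu(\mathcal A)\ge\tilde\nu(\mathcal A)$. Since $\Phi\le Z1_{\Phi>0}$, the Cauchy–Schwarz inequality gives

$$(\nu(\mathcal A)-\tilde\nu(\mathcal A))^2\le\mu(\Phi>0)\,\mathbb E[Z^21_{\mathcal A}]=N\,\mathbb E_\nu[1_{\mathcal A}\det\mathbf M_S]. \tag{7}$$

Given $T$, the $\nu$-probability that $J\subseteq S$ is at most $q^{|J\setminus T|}=\prod_{i\in J}(q+(1-q)1_{i\in T})$. Expanding this product and using (4) and Hadamard's inequality, we obtain

$$\nu(J\subseteq S)\le\prod_{i\in J}\beta_i. \tag{8}$$

Consequently, by Cauchy–Binet,

$$\mathbb E_\nu\det\mathbf M_S=\sum_{|J|=n}\nu(J\subseteq S)\det\mathbf M_J\le\det\mathbf W\le e^{-\operatorname{Trace}(\mathbf I-\mathbf W)}=e^{-(1-q)V}.$$

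Taking $\mathcal A=\{\Phi>0\}$ in (7) proves (6).

For the last assertion, let $h=h_i=h_{\max}$ and take $\mathcal A=\{i\in S\}$. As $\bar h\le p\le h/2$, (5) gives $\nu(\mathcal A)-\tilde\nu(\mathcal A)\ge h/(4n)$. Every $\beta_j$ is at most $2h$, and the values $\det\mathbf M_J$ over the $n$-sets containing $i$ sum to $h$. Applying (8) to $J\cup\{i\}$ therefore gives

$$\mathbb E_\nu[1_{\mathcal A}\det\mathbf M_S]\le h(2h)^n+(2h)^{n+1}\le2(2h)^{n+1}.$$

Thus $1/N\le128n^2(2h)^{n-1}\le1024h$, because $n\ge2$ and $2h\le1/4$. #

To use (6) we need lower bounds for $\tau$. The first is useful when the $h_i$ are unequal.

**Lemma 2.** In the determinant case, $\tau\ge\varepsilon^2\omega/(\varepsilon^2\omega+2)$. In the Frobenius case with $\rho\ge2$,

$$\tau\ge\frac{\omega^2}{64y^2(V+1)}.$$

**Proof:** Let $g(S)=\sum_{i\in S}h_i$. By (5), its means under $\nu$ and $\tilde\nu$ differ by $\Delta=\kappa\omega$, which we may assume positive. Suppose both variances are at most $w$. Couple samples $S,\tilde S$ so that they differ with probability $\tau$. Cauchy–Schwarz gives the known inequality (cf. [15])

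$$\Delta^2\le\tau\,\mathbb E(g(S)-g(\tilde S))^2\le\tau(\Delta^2+4w). \tag{9}$$

Under $\mu$, and under $\nu$ by (8), the covariance matrix $\boldsymbol\Sigma$ of the indicators $1_{i\in S}$ has nonpositive off-diagonal entries. Its row sums vanish, since $|S|$ is fixed. Hence

$$\operatorname{Var}\sum_{i\in S}a_i=\sum_{i<j}|\Sigma_{ij}|(a_i-a_j)^2\le2\sum_ia_i^2\Sigma_{ii}.$$

With $a_i=h_i-\bar h$ and $\Sigma_{ii}\le1/4$, this allows $w=\omega/2$ in the determinant case and proves the first claim.

With $a_i=h_i$ and $\Sigma_{ii}\le1-\beta_i\le1-h_i$, it gives $\operatorname{Var}_\nu g\le2V$. The complement of a $\nu'$-sample is a uniform $s$-subset of $T^c\cup\{t\}$, where $t$ is the removed element. Replacing $t$, if present, by a random unused element of $T^c$ gives the complement of a $\nu$-sample. This changes $g$ by at most 1, so we may take $w=4V+2\ge(\sqrt{2V}+1)^2$. As $\omega/(2y)\le\Delta\le1$, the second claim follows from (9). #

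The second bound holds even when all $h_i$ are equal. It rests on the algebraic relation between the principal minors of a symmetric $3\times3$ matrix (see [9]).

**Lemma 3.** In both cases, $\tau\ge cr^{-7}$.

**Proof:** For $|J|=t\le3$, let $z(J)$ and $z'(J)$ be the means of $Z$ and $Z'$ over the $k$-sets disjoint from $J$. Write $R(J)=\det(\mathbf I-\mathbf H)_J$. From (4) and the constructions,

$$z(J)=\frac{(m)_t}{(r)_t}R(J),\qquad z'(J)=\frac{(m)_t}{(r+1)_t}\Big(R(J)+\frac1n\sum_{i\in J}\big(R(J\setminus i)-R(J)\big)\Big).$$

It follows that $z(\emptyset)=1$ and

$$z(J)-z'(J)=\frac{m+1-t}{n(r+1)}\sum_{i\in J}\big(z(J)-z(J\setminus i)\big). \tag{10}$$

Let $\phi(J)$ denote $z(J)-1$ or $z(J)-z'(J)$, according to the case. For each $t$, the mean of $|\phi(J)|$ is at most $\mathbb E|\Phi|=2\tau$. Hence there is a triple such that $|\phi(J)|\le14\tau$ for all seven of its nonempty subsets. For these subsets,

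$$|z(J)-1|\le\delta:=42(r+1)\tau.$$

In the Frobenius case this follows from (10) by induction on $t$, since the factor before the sum is at least $1/(r+1)$. We may assume $\delta\le1/2$.

Scale the corresponding $3\times3$ block of $\mathbf I-\mathbf H$ symmetrically to have unit diagonal, and call its off-diagonal entries $g_1,g_2,g_3$. Put $\alpha=n/(r(m-1))$ and $\alpha'=n/(r(m-2))$. The formula for $z$ gives, with absolute implied constants,

$$1-g_j^2=1-\alpha+O(\delta),\qquad 1-\sum_jg_j^2+2g_1g_2g_3=(1-\alpha)(1-2\alpha')+O(\delta).$$

Thus $g_j^2=\alpha+O(\delta)$ and $g_1g_2g_3=\gamma+O(\delta)$, where

$$\gamma=\alpha-\alpha'+\alpha\alpha'=\frac{n(n-r)}{r^2(m-1)(m-2)}.$$

Evaluating $(g_1g_2g_3)^2$ in both ways yields $\alpha^3-\gamma^2=O(\delta)$. However, since $n,r\ge2$,

$$\frac{\gamma^2}{\alpha^3}=\frac{(n-r)^2(m-1)}{nr(m-2)^2}\le\frac{(m-4)^2(m-1)}{2(m-2)^3}\le\frac12.$$

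Therefore $\delta\ge c\alpha^3$. Finally, $\alpha\ge y/r^2\ge r^{-2}$. #

Lemma 3 is too weak for very tall matrices. For these we use the fourth moment method [2].

**Lemma 4.** Suppose $r\ge n^3$ and $h_{\max}\le\lambda p$, where $\lambda\le2$. Then, in both cases,

$$N\ge c\,n^{-36}e^{-Cn\sqrt\lambda}\,p^{-n/4}.$$

**Proof:** Put $v=\omega/p$ and $\sigma^2=v+k^{-2}$, and note that $v\le\sum_ih_i^2/p\le2n$. We shall show that

$$\|\Phi\|_{L^2}\ge cn^{-3}\sigma,\qquad \|\Phi\|_{L^4}\le Cn^6e^{Cn\sqrt\lambda}p^{-3/8}\sigma. \tag{11}$$

Since $\mathbb E\Phi=0$, Cauchy–Schwarz and Hölder's inequality then give

$$\mu(\Phi>0)\ge\frac{\|\Phi\|_{L^1}^2}{4\|\Phi\|_{L^2}^2}\ge\frac{\|\Phi\|_{L^2}^4}{4\|\Phi\|_{L^4}^4}\ge cn^{-36}e^{-Cn\sqrt\lambda}p^{3/2}.$$

The lemma follows, because $\pi\le p^n$ and $n-3/2\ge n/4$.

*The second moment.* We use the standard decomposition of the Johnson scheme (see [6, Chapter 6]). Functions on $a$-sets split orthogonally into components of degrees $j=0,\dots,\min(a,m-a)$, with degree 0 the constants. For $a\le b$, let $U_{a,b}$ average such a function over the $a$-subsets of a $b$-set. This operator and its adjoint preserve degrees, and on degree $j$ they multiply squared $L^2$ norms by

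$$\theta_j(a,b)=\frac{(a)_j(m-b)_j}{(b)_j(m-a)_j}\le1.$$

Let $f(T)=\binom mn\det\mathbf M_T$ have components $f_j$. Then $Z=U_{n,k}f$ and $Z'=U_{n,k}U_{n-1,n}U_{n-1,n}^*f$. For $j\ge1$ we have $1-\theta_j(n-1,n)\ge1/n$. So, in both cases and with $\theta_j=\theta_j(n,k)$,

$$\|\Phi\|_{L^2}^2\ge n^{-2}\big(\theta_1\|f_1\|_{L^2}^2+\theta_2\|f_2\|_{L^2}^2\big). \tag{12}$$

Here $\theta_1\ge\varepsilon n/k$ and $\theta_1\ge\theta_2\ge\varepsilon^2/k^2$. Since $U_{1,n}^*f(i)=h_i/\bar h$, we have $\|f_1\|_{L^2}^2\ge m\omega/n^2$. The bracket in (12) is therefore at least $\varepsilon v/n$.

Next let $\Pi_{ij}=h_ih_j-H_{ij}^2$ and $u=(n)_2/(m)_2$, so that $U_{2,n}^*f(\{i,j\})=\Pi_{ij}/u$. The matrix $\boldsymbol\Pi$ has trace zero and rank at most $1+n(n+1)/2\le n^2$. Its Rayleigh quotient at the all-ones vector $\mathbf 1$ is $u(m-1)$. It therefore has an eigenvalue at most $-u(m-1)/n^2$. On the other hand, $\boldsymbol\Pi_0=u(\mathbf 1\mathbf 1^T-\mathbf I)\succeq-u\mathbf I$. As $m\ge2n^2+2$, we get $\|\boldsymbol\Pi-\boldsymbol\Pi_0\|_F\ge um/(2n^2)$, and so

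$$\|f_1\|_{L^2}^2+\|f_2\|_{L^2}^2\ge\|U_{2,n}^*f-1\|_{L^2}^2=\frac{\|\boldsymbol\Pi-\boldsymbol\Pi_0\|_F^2}{m(m-1)u^2}\ge\frac1{4n^4}.$$

The bracket in (12) is thus also at least $\varepsilon^2/(4n^4k^2)$. This proves the first part of (11).

*The fourth moment.* Let $\mathbf D=\mathbf M_S/p-\mathbf I$, and let $\xi=\|\mathbf D\|_*$ be its nuclear norm. The elementary symmetric functions $e_j$ of its eigenvalues satisfy $|e_j|\le\xi^j/j!$. With $\Lambda=p^n/\pi$,

$$Z=\Lambda\sum_{j=0}^ne_j,\qquad Z'=\frac\Lambda{p\rho}\sum_{j=0}^n\Big(1-\frac jn\Big)e_j.$$

Since $p\rho\ge1$, the function $\Phi$ is a constant plus $\Lambda\sum_{j\ge1}a_je_j$ with $0\le a_j\le1$. As its mean is zero,

$$\|\Phi\|_{L^4}\le2\Lambda\big(\|\operatorname{Trace}\mathbf D\|_{L^4}+\|\xi\|_{L^{16}}^2\|e^\xi\|_{L^8}\big). \tag{13}$$

Also $n/k=\bar h/p\le\lambda$, so $\Lambda\le k^n/(k)_n\le e^{n^2/k}\le e^{n\lambda}$.

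Now $\mathbf D=\sum_{i\in S}\mathbf D_i$, where the matrices $\mathbf D_i=\mathbf x_i\mathbf x_i^T/p-\mathbf I/k$ have mean zero. By Hoeffding's comparison theorem ([8]; see [7] for matrices), the expectation of a convex function of this sum can only increase when the $k$ indices are drawn independently. We bound the three norms in (13) in that model. We use Rosenthal's inequality [17]: for $t\ge2$, a sum of $k$ independent copies of a centred variable $\zeta$ has $t$-th absolute moment at most $C_t\big((k\mathbb E\zeta^2)^{t/2}+k\mathbb E|\zeta|^t\big)$.

The numbers $\eta_i=\operatorname{Trace}\mathbf D_i=(h_i-\bar h)/p$ satisfy $|\eta_i|\le2$ and $p\sum_i\eta_i^2=v$. Hence

$$\mathbb E(\operatorname{Trace}\mathbf D)^4\le C\Big(v^2+p\sum_i\eta_i^4\Big)\le C\sigma^4/p.$$

Each entry of $\mathbf D_i$ is at most $|\eta_i|+2n/k$ in modulus. Moreover $v+n^2/k\le Cn^2\sigma$ and $\sum_i\eta_i^{16}\le2^8(v/p)^4$. Each entry of $\mathbf D$ thus has sixteenth moment at most

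$$C\big((v+n^2/k)^8+v^4p^{-3}+n^{16}k^{-15}\big)\le Cn^{16}\sigma^8p^{-3}.$$

Bounding $\xi$ by the sum of the moduli of the $n^2$ entries gives $\|\xi\|_{L^{16}}^2\le Cn^6\sigma p^{-3/8}$.

Finally, $\|\mathbf D_i\|_*\le h_i/p+n/k\le2\lambda$, which gives $k\mathbb E\|\mathbf D_i\|_*^2\le4n\lambda$. Therefore

$$\mathbb E\xi\le\big(n\,\mathbb E\|\mathbf D\|_F^2\big)^{1/2}\le2n\sqrt\lambda.$$

Following Yurinskii's martingale argument, reveal the sampled indices one at a time. Revealing the index $i$ changes the conditional mean of $\xi$ by at most $\|\mathbf D_i\|_*+\mathbb E\|\mathbf D_i\|_*\le8$. This change has conditional mean zero and conditional variance at most $16n\lambda/k$. Since $e^{8x}\le1+8x+Cx^2$ for $|x|\le8$, we obtain

$$\mathbb Ee^{8\xi}\le e^{16n\sqrt\lambda}(1+Cn\lambda/k)^k\le e^{Cn\sqrt\lambda}.$$

Substitution in (13) completes the proof of (11). #

We can now show that many subsets satisfy the bounds unless $n$ rows already suffice.

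**Theorem 1.** For every $K\ge1$ there is a constant $\rho_0(K)$ with the following property. Let $2\le n\le k<m$ and $\rho\ge\rho_0(K)$, and let $\mathbf X\in\mathbf R^{m\times n}$ have rank $n$. Then, for each of the bounds (1) and (2), either there is a core or at least $K\binom{m-n}{k-n}$ subsets of $k$ rows satisfy the bound.

**Proof:** Throughout, $\rho$ is large in terms of $K$ alone. Since $r\ge s\ge\rho-1$ and $q\le1/\rho$, the number $r$ is large and the lemmas apply with $\varepsilon=1/2$. Put $h_0=1/(1024K)$ and $\omega_0=h_0^2/4$.

*Case 1: $\omega\le\omega_0$ and $r<n^3$.* Here $V=y-\omega\ge r^{1/3}/2-1$. By (6) and Lemma 3, $N\ge cr^{-14}e^{V/2}\ge K$.

*Case 2: $\omega\le\omega_0$ and $r\ge n^3$.* Here $\bar h\le r^{-2/3}$, so $p\le q+\bar h$ is as small as we wish and $h_{\max}\le\bar h+\sqrt\omega\le h_0$. If $h_{\max}\ge2p$, the last part of Lemma 1 gives $N\ge K$. Otherwise Lemma 4 with $\lambda=2$ gives $N\ge(cp^{-1/4})^n\ge K$.

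*Case 3: $\omega>\omega_0$.* We suppose that $N<K$ and find a core. Since $\omega/y\ge\omega_0/(V+1)$, Lemma 2 gives, for either bound,

$$\tau\ge\frac{\omega_0^2}{64(V+1)^3}.$$

By (6), $\tau^2e^{V/2}<K$, and hence $V\le V_0$ for some $V_0=V_0(K)$. Using (6) again, $\det\mathbf W\ge\tau^2/K\ge3\delta$ for some $\delta=\delta(K)\in(0,1/3]$. As $\mathbf W\preceq\mathbf I$, this implies $\mathbf W\succeq3\delta\mathbf I$.

Let $J=\{i:h_i\ge\delta\}$. For $i\notin J$ we have $\beta_i\le q+\delta\le2\delta$. Thus $\mathbf W\preceq\mathbf M_J+2\delta\mathbf I$, and so $\mathbf M_J\succeq\delta\mathbf I$. Furthermore,

$$j:=|J|-n\le\sum_{i\in J}(1-h_i)\le\frac{V_0}\delta,\qquad \operatorname{Trace}(\mathbf I-\mathbf M_J)=\sum_{i\notin J}h_i\le2V_0.$$

Since $\log x\ge-(1-x)/\delta$ on $[\delta,1]$, it follows that $\det\mathbf M_J\ge e^{-2V_0/\delta}$.

Choose an $n$-set $T_0\subseteq J$ maximising $\det\mathbf M_{T_0}$. By Cramer's rule, each of the other $j$ rows in $J$ is a combination of the rows in $T_0$ with coefficients of modulus at most 1. Hence

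$$\operatorname{Trace}\mathbf M_{T_0}^{-1}\le\delta^{-1}\operatorname{Trace}(\mathbf M_{T_0}^{-1}\mathbf M_J)\le\frac{n(j+1)}\delta\le n\rho.$$

For the determinant, $d+i\le i(d+1)$ and $\rho\ge j+1$ give

$$\frac1\pi=\prod_{i=1}^n\Big(1+\frac s{d+i}\Big)\ge\prod_{i=1}^n\Big(1+\frac{\rho-1}i\Big)\ge\frac\rho{j+1}\binom{n+j}n.$$

By Cauchy–Binet, therefore,

$$\det\mathbf M_{T_0}\ge\frac{\det\mathbf M_J}{\binom{n+j}n}\ge\frac{\rho\,e^{-2V_0/\delta}}{j+1}\,\pi\ge\pi.$$

Thus $T_0$ is a core for both bounds. #

Theorem 1 with $K=2$, together with the matrix having only $n$ nonzero rows, gives:

**Corollary 1.** Let $2\le n\le k<m$ and $\rho\ge\rho_0(2)$. For each of (1) and (2), the minimum over all real $m\times n$ matrices of rank $n$ of the number of subsets satisfying the bound is $\binom{m-n}{k-n}$. Whenever the minimum is attained, these subsets are exactly the $k$-sets containing one fixed set of $n$ rows.

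For the determinant, large dimensions can take the place of a large $\rho$.

**Theorem 2.** For every $\varepsilon\in(0,1)$ there is an $n_0$ with the following property. Let $\mathbf X\in\mathbf R^{m\times n}$ have rank $n$, and suppose that

$$k\ge n,\qquad \min(n,m-n)\ge n_0,\qquad m-k\ge\varepsilon(m-n).$$

Then at least $\binom{m-n}{k-n}$ subsets of $k$ rows satisfy (1). Equality holds only if these are exactly the $k$-sets containing one fixed set of $n$ rows. In particular, this applies when $n_0/\varepsilon\le n\le k\le(1-\varepsilon)m$.

**Proof:** It suffices to find a core or to show that $N>1$. By Theorem 1 we may assume $\rho<\rho_0:=\rho_0(2)$, so that $p\ge1/\rho_0$. We take $n_0$ large in terms of $\varepsilon$. Then $y\ge n_0/2$ is large, and $\pi\le(1-s/m)^n\le e^{-\varepsilon y}\le1/2$.

Suppose $V\le1/2$. For independent copies $T_1,T_2$ of $T$, the mean of $|T_1\setminus T_2|$ is $V$, so they coincide with probability at least $1/2$. Some $n$-set $T_0$ therefore has $\det\mathbf M_{T_0}\ge1/2$, and it is a core.

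Suppose $1/2<V\le y/2$. Then $\omega\ge y/2$, so Lemma 2 makes $\tau$ as close to 1 as we wish. By (6), $N\ge\tau^2e^{\varepsilon/2}>1$.

Suppose finally that $V>y/2$, so that $N\ge\tau^2e^{\varepsilon y/2}$. If $r<n^3$, then $y\ge r^{1/3}/2$ and Lemma 3 gives $N>1$. If $r\ge n^3$ and $\omega\ge n^{-2}$, then $y\ge n/2$ and Lemma 2 gives $\tau\ge cn^{-2}$, so again $N>1$. In the remaining case, $r\ge n^3$ and $h_{\max}\le\bar h+\sqrt\omega\le2/n$. Also $p\le1-\varepsilon r/m\le1-\varepsilon/2$. Lemma 4 with $\lambda=2\rho_0/n$ then gives

$$N\ge cn^{-36}e^{-C\sqrt n}(1-\varepsilon/2)^{-n/4}>1.\qquad\#$$

## 3. Discussion

The results differ from the case $n=1$ in two ways. First, the alternative in Theorem 1 fails for a single column when $K>1$. For $k\ge2$ and small $\delta>0$, the column $(1+\delta,1,\dots,1)^T$ has no core, yet only the $\binom{m-1}{k-1}$ subsets containing the first row satisfy the bounds. Second, Theorem 2 includes $m=3k+1$ when $n$ is large, although the corresponding statement for one column is false.

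Theorem 2 does not extend to (2), in any dimension. Let $\mathbf X$ have $n+1$ nonzero rows, which span $\mathbf R^n$ and sum to zero. Retaining exactly $n$ of them gives $\|\mathbf Y\|_F^2=n$. If $\rho<2$, a subset therefore satisfies (2) only when it contains all $n+1$, and

$$\binom{m-n-1}{k-n-1}<\binom{m-n}{k-n}.$$

Thus the constant in Corollary 1 cannot be lowered below 2 for the Frobenius bound, however large $n$ is.

The condition on $m-k$ in Theorem 2 cannot simply be dropped either. For $k=m-1$, discarding row $i$ satisfies (1) precisely when $h_i\le n/m$. If one row is zero and the others have $h_i=n/(m-1)$, there is one such subset, whereas $\binom{m-n}{k-n}=m-n$.

The proof gives a very large value of $\rho_0(2)$, and we have not determined the best one. We have also counted the subsets satisfying (1) and (2) separately, and make no claim about the number satisfying both. Finally, the bound $\|\mathbf A^+\|_F^2\le\rho\|\mathbf X^+\|_F^2$ of [10, Theorem 2] coincides with (2) when $\mathbf X$ has orthonormal columns, so Corollary 1 covers it in that case. The corresponding count for general $\mathbf X$ is left open.
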